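\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\uf}{\underline{f}}

\title{A Summation Proof of Convergence for Recursive Binary Identification
with Differential Privacy and Data Tampering Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the recursive projection algorithm of Wang, Ke, Guo
and Zhao, which estimates a parameter from one-bit messages that are randomized
for privacy and flipped by an attacker. A short proof of their main convergence
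theorem is given. It rests on one bound for a weighted sum of mean-square
errors. Averaging then gives mean-square convergence, and telescoping the cube
of the error gives almost sure convergence. No martingale convergence theorem,
multi-step contraction or product estimate is needed, and one of the step-size
conditions is removed. Further, the same method yields the $O(1/k)$ rate under
the original gain condition, and the convergence of the distributed algorithm.

\medskip\noindent\textbf{Keywords}\quad Parameter estimation, binary
observation, differential privacy, data tampering attacks, stochastic
approximation
\end{abstract}

\section{Introduction}\label{sec:1}

Identification from binary-valued observations arises whenever a sensor can
report only which side of a threshold its signal lies on \cite{WZY2003}. A
standard method is the recursive projection algorithm of Guo and Zhao
\cite{GZ2013}, which corrects the estimate along the current regressor and
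projects it onto a known convex set. Han et al.\ \cite{Han2024} and Li et al.\
\cite{Li2026} developed variants without projection.

An insecure channel adds further difficulties. Guo et al.\ \cite{Guo2025}
studied gradient and quasi-Newton algorithms when the bits may be flipped, and
Guo and Zhang \cite{Guo2026} treated a distributed problem under non-persistent
excitation. Wang et al.\ \cite{WKGZ} combined bit flipping with privacy noise.
Their main result \cite[Theorem~1]{WKGZ} states that the estimate converges in
mean square, and also almost surely if the step sizes are square summable. The
only proof of this theorem known to us is theirs. It iterates a one-step
inequality into a contraction over an excitation window and applies Polyak's
lemma on recursive inequalities \cite{Polyak1987}. It then invokes a convergence
theorem for almost supermartingales (cf.\ \cite{RS1971}) and identifies the
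almost sure limit. Two more lemmas, on products, give the rate.

We replace this chain by summation, using devices that are individually known.
Summing a one-step inequality is standard in stochastic optimization
\cite{NJLS2009}, as is telescoping it with polynomial weights \cite{LSB2012}.
The closest argument in binary identification is that of Han et al.\
\cite[Theorem~1]{Han2024}. They sum the one-step inequality for deterministic
regressors and step sizes of order $1/k$, and still use an almost
supermartingale for almost sure convergence. Bounding a value by a window
average follows the proof of Barb\u{a}lat's lemma by Farkas and Wegner
\cite{FW2016}. The cube is a discrete form of an argument of Tao \cite{Tao1997}.
The fact about sequences that it proves is found in Alber et al.\
\cite{AIS1998}; see \cite{LM2022} for stochastic results of the same kind.

This paper contributes the following.
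\begin{itemize}
\item Both assertions of \cite[Theorem~1]{WKGZ} are deduced from the single
bound \eqref{key}, each in a few lines. Compared with \cite{WKGZ,Han2024}, no
martingale theory is used. We take for granted only the nonexpansiveness of
projections, the basic rules of conditional expectation, and monotone
convergence.
\item The theorem is obtained at full strength, and without its hypothesis
$b_k=O(b_{k+1})$ on the step sizes. Compared with \cite{Han2024}, the regressors
may be random, and mean-square convergence does not require square summable
steps.
\item The rate theorem and the multi-agent theorem
\cite[Theorems~3 and~5]{WKGZ} are derived from the same three scalar
inequalities as the main theorem.
\end{itemize}

Section~\ref{sec:2} recalls the model. Section~\ref{sec:3} states the algorithms
and proves the results; the whole proof of the main theorem is in
Subsection~\ref{sec:conv}. Section~\ref{sec:4} concludes. Since the algorithms
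are unchanged, we refer to \cite{WKGZ} for simulations.

\section{Problem Formulation}\label{sec:2}

\subsection{System model}
The output at time $k\ge1$ is
\[
y_k=\varphi_k^T\theta,
\]
with a fixed unknown parameter $\theta\in\mathbb{R}^d$ and a possibly random
regressor $\varphi_k\in\mathbb{R}^d$. The current estimate is $\hth_k$, and its
error is $\tth_k=\hth_k-\theta$. The history is described by a filtration
$\{\F_k\}$ such that $\varphi_k$ and $\hth_k$ are $\F_{k-1}$-measurable.

\subsubsection{Differential privacy}
The sensor masks $y_k$ with a noise $\omega_k$ that has distribution function
$F$ and density $f$. Gaussian noise of suitable variance makes each step
differentially private \cite[Theorem~2]{WKGZ}. We do not use this fact, and the
noise need not be Gaussian.

\subsubsection{Binary-valued observation}
The sensor compares the masked output with the current prediction and sends
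\begin{equation}\label{bit}
s_k^0=I_{\{y_k+\omega_k\le\varphi_k^T\hth_k\}}=I_{\{\omega_k\le x_k\}},
\qquad x_k:=\varphi_k^T\tth_k .
\end{equation}

\subsubsection{Data tampering attacks}
The estimation center receives a bit $s_k$, which the attacker has flipped with
known probabilities $p,q\in[0,1]$:
\begin{equation}\label{flip}
\mathbb{P}(s_k=0\mid s_k^0=1,\F_{k-1})=p,\qquad
\mathbb{P}(s_k=1\mid s_k^0=0,\F_{k-1})=q .
\end{equation}

\begin{remark}
In \cite{WKGZ}, only regressors and noises are listed as generators of $\F_k$.
However, its equations (9)--(11) use both the measurability of $\hth_k$ and the
conditional form \eqref{flip}, so we have stated them explicitly. If the
attacker uses fresh coins, independent of all regressors and noises, one simply
adjoins the past coins to that filtration. This does not affect the assumptions
below.
\end{remark}

\subsection{Problem of interest}
We look for one elementary argument that establishes
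\begin{itemize}
\item the mean-square and almost sure convergence of $\hth_k$ to $\theta$;
\item the mean-square rate $O(1/k)$;
\item the convergence of every agent's estimate in a network.
\end{itemize}

\section{Main Results}\label{sec:3}

\subsection{Algorithm}

\begin{assumption}\label{A1}
The parameter $\theta$ lies in a known convex compact set
$\Omega\subset\mathbb{R}^d$. Put $\eta=\sup_{w\in\Omega}\|w\|$.
\end{assumption}

We exclude the trivial case $\eta=0$. The Euclidean projection $\Pi_\Omega$ onto
$\Omega$ fixes the points of $\Omega$ and is nonexpansive. Hence
\begin{equation}\label{proj}
\|\Pi_\Omega(u)-w\|\le\|u-w\|,\qquad u\in\mathbb{R}^d,\ w\in\Omega .
\end{equation}

\begin{algo}[\cite{WKGZ}]\label{alg1}
Choose $\hth_1\in\Omega$, a gain $\beta>0$ and deterministic step sizes $b_k>0$.
For $k\ge1$, set
\begin{align}
\tilde s_k&=\beta(1-p-q)\bigl((1-p-q)F(0)+q-s_k\bigr),\label{innov}\\
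\hth_{k+1}&=\Pi_\Omega\bigl(\hth_k+b_k\varphi_k\tilde s_k\bigr).\notag
\end{align}
\end{algo}

\subsection{Convergence analysis}\label{sec:conv}

\begin{assumption}\label{A2}
There are constants $M,\delta_\varphi>0$ and an integer $h\ge1$ such that, for
all $k\ge1$,
\[
\|\varphi_k\|\le M,\qquad
\frac1h\,\E\Bigl[\,\sum_{j=0}^{h-1}\varphi_{k+j}\varphi_{k+j}^T
\Bigm|\F_{k-1}\Bigr]\ge\delta_\varphi I .
\]
\end{assumption}

\begin{assumption}\label{A3}
Each $\omega_k$ is independent of $\F_{k-1}$, and
$\uf:=\inf_{|x|\le M\eta}f(x)>0$.
\end{assumption}

\begin{assumption}\label{A4}
The step sizes are nonincreasing, $b_k\to0$, and $\sum_k b_k=\infty$.
\end{assumption}

\begin{remark}
These are the assumptions of \cite{WKGZ}, without $h\ge d$ and
$b_k=O(b_{k+1})$. For example, the steps may equal $1/j!$ on consecutive blocks
of length $j!$, $j=1,2,\ldots$
\end{remark}

In the following lemma, $r_k$ stands for the size of the estimation error, and
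$g_k$ for a multiple of the mean-square prediction error.

\begin{lemma}\label{lem1}
Let Assumption~\ref{A4} hold, let $K,\alpha>0$, and let $h\ge1$ be an integer.
Let $r_k\in[0,K]$ be random variables, let $g_k\in[0,K]$ be numbers, and put
$v_k=\E r_k^2$. Suppose that, for all $k\ge1$,
\begin{align}
r_k-r_{k+1}&\le Kb_k\quad\text{a.s.},\tag{a}\label{a}\\
v_{k+1}&\le v_k-b_kg_k+Kb_k^2,\tag{b}\label{b}\\
\alpha v_k&\le\frac1h\sum_{j=0}^{h-1}g_{k+j}+Kb_k.\tag{c}\label{c}
\end{align}
Then $v_k\to0$. If $\sum_kb_k^2<\infty$, then also $r_k\to0$ a.s.
\end{lemma}

\begin{proof}
For $m\le n$, write $S=\sum_{k=m}^nb_k^2$. For $0\le j<h$, summing \eqref{b}
gives $\sum_{k=m}^nb_{k+j}g_{k+j}\le K^2+KS$. Replacing $b_{k+j}$ by $b_k$ adds
at most $K\sum_k(b_k-b_{k+j})\le Khb_1$ to the left side. So, multiplying
\eqref{c} by $b_k$ and summing, we get
\begin{equation}\label{key}
\sum_{k=m}^nb_kv_k\le C(1+S),\qquad C:=\frac{K^2+Khb_1+2K}{\alpha}.
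\end{equation}

\emph{Mean-square convergence.} Fix $T>0$. For large $n$, let $m\le n$ be the
largest index with $\sum_{k=m}^nb_k\ge T$. As $n\to\infty$, we have $m\to\infty$
because $\sum_kb_k=\infty$, and hence $S\le b_m(T+b_m)\to0$. By \eqref{b},
$v_n\le v_k+KS$ for $m\le k\le n$. Averaging over these $k$ with weights $b_k$
and using \eqref{key} gives
\[
v_n\le\frac{C(1+S)}{T}+KS .
\]
Thus $\limsup_n v_n\le C/T$ for every $T$, that is, $v_n\to0$.

\emph{Almost sure convergence.} If $\sum_kb_k^2<\infty$, then \eqref{key} gives
$\E\sum_kb_kr_k^2<\infty$. So almost surely $\sum_kb_kr_k^2<\infty$, which
forces $\liminf_n r_n=0$. By the convexity of $t^3$ on $[0,\infty)$ and
\eqref{a},
\[
r_k^3-r_{k+1}^3\le3r_k^2(r_k-r_{k+1})\le3Kb_kr_k^2 .
\]
Sum over $m\le k<n$, and let $n\to\infty$ along a subsequence on which
$r_n\to0$. This gives
\[
r_m^3\le3K\sum_{k\ge m}b_kr_k^2 ,
\]
and the right side is the tail of a convergent series.
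\end{proof}

The next theorem contains \cite[Theorem~1]{WKGZ}.

\begin{theorem}\label{thm1}
Let Assumptions~\ref{A1}--\ref{A4} hold and $p+q\ne1$. Then
Algorithm~\ref{alg1} satisfies $\E\|\tth_k\|^2\to0$. If in addition
$\sum_kb_k^2<\infty$, then $\tth_k\to0$ a.s.
\end{theorem}

\begin{proof}
Put $c=\beta(1-p-q)^2\uf>0$. We check \eqref{a}--\eqref{c}, with $K$ large
enough, for
\[
r_k=\|\tth_k\|,\qquad g_k=c\,\E x_k^2,\qquad \alpha=c\,\delta_\varphi .
\]
Both sequences are bounded, since $r_k\le2\eta$ and $|x_k|\le2M\eta$.

\emph{Condition \eqref{a}.} The number $(1-p-q)F(0)+q$ is a convex combination
of $1-p$ and $q$, so $|\tilde s_k|\le\beta$. Then \eqref{proj} with $w=\hth_k$
gives
\begin{equation}\label{step}
\|\tth_{k+1}-\tth_k\|\le\beta Mb_k .
\end{equation}

\emph{Condition \eqref{b}.} By \eqref{proj} with $w=\theta$,
\begin{equation}\label{expand}
\|\tth_{k+1}\|^2\le\|\tth_k\|^2+2b_k\tilde s_kx_k+\beta^2M^2b_k^2 .
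\end{equation}
From \eqref{bit} and \eqref{flip}, $\E[s_k|\F_{k-1}]=(1-p-q)F(x_k)+q$. If
$\rho\ge1$ and $|x|\le\rho M\eta$, then the monotonicity of $F$ and
Assumption~\ref{A3} give $x(F(x)-F(0))\ge x(F(x/\rho)-F(0))\ge\uf x^2/\rho$.
Therefore, whenever $\rho\ge1$ and $|x_k|\le\rho M\eta$,
\begin{equation}\label{drift}
\E[\tilde s_kx_k|\F_{k-1}]=-\beta(1-p-q)^2x_k\bigl(F(x_k)-F(0)\bigr)
\le-c\,x_k^2/\rho .
\end{equation}
Take expectations in \eqref{expand} and use \eqref{drift} with $\rho=2$.

\emph{Condition \eqref{c}.} Since $\tth_k$ is $\F_{k-1}$-measurable,
Assumption~\ref{A2} gives the first inequality in
\begin{equation}\label{excite}
\delta_\varphi\E\|\tth_k\|^2
\le\frac1h\sum_{j=0}^{h-1}\E(\varphi_{k+j}^T\tth_k)^2
\le\frac1h\sum_{j=0}^{h-1}\E x_{k+j}^2+4\eta h\beta M^3b_k .
\end{equation}
The second holds because $\varphi_{k+j}^T\tth_k$ and $x_{k+j}$ lie in
$[-2M\eta,2M\eta]$ and, by \eqref{step}, differ by at most $h\beta M^2b_k$.
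Multiplying by $c$ gives \eqref{c}, and Lemma~\ref{lem1} applies.
\end{proof}

\begin{remark}
The step bound \eqref{step}, the expansion \eqref{expand} and the idea of
freezing the error over a window are shared with \cite{WKGZ}. The saving comes
after them. The bound \eqref{key} allows an additive constant, which absorbs all
effects of the window, so no $h$-step recursion has to be built or solved. The
step bound is then used a second time, path by path, in place of the martingale
convergence theorem.
\end{remark}

\begin{remark}\label{rem:range}
Assumption~\ref{A3} bounds $f$ only on $[-M\eta,M\eta]$, while $|x_k|$ may reach
$2M\eta$. Equation (21) of \cite{WKGZ} applies the bound on the larger interval.
The factor $\rho$ in \eqref{drift} lets us keep the assumption as stated, and no
continuity of $f$ is needed.
\end{remark}

\subsection{Convergence rate with privacy}

The rate follows by summing \eqref{b} and \eqref{c} with other weights. From now
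on, the constants in $O(\cdot)$ are deterministic and independent of time.

\begin{lemma}\label{lem2}
Under the hypotheses of Lemma~\ref{lem1} with $b_k=1/k$ and $\alpha>1$, we have
$v_k=O(1/k)$.
\end{lemma}

\begin{proof}
Put $w_k=k^{\alpha-1}g_k$, so that $k^{\alpha-1}g_{k+j}\le w_{k+j}$. Multiply
\eqref{b} by $(k+1)^\alpha=k^\alpha+\alpha k^{\alpha-1}+O(k^{\alpha-2})$, and
then use \eqref{c}:
\[
(k+1)^\alpha v_{k+1}-k^\alpha v_k
\le k^{\alpha-1}(\alpha v_k-g_k)+O(k^{\alpha-2})
\le\frac1h\sum_{j=0}^{h-1}(w_{k+j}-w_k)+O(k^{\alpha-2}).
\]
Sum over $1\le k<n$. Since
$\sum_{k<n}(w_{k+j}-w_k)\le\sum_{l=n}^{n+h-1}w_l=O(n^{\alpha-1})$, we obtain
$n^\alpha v_n=O(n^{\alpha-1})$.
\end{proof}

\begin{theorem}[{\cite[Theorem~3]{WKGZ}}]\label{thm2}
Let Assumptions~\ref{A1}--\ref{A3} hold and $b_k=1/k$. If
$2\beta(1-p-q)^2\uf\,\delta_\varphi>1$, then Algorithm~\ref{alg1} satisfies
$\E\|\tth_k\|^2=O(1/k)$.
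\end{theorem}

\begin{proof}
The hypothesis reads $2c\delta_\varphi>1$, whereas the choice $\rho=2$ gave only
$\alpha=c\delta_\varphi$. We recover the factor $2$ by rescaling the error. Put
\[
V_k=\|\tth_k\|^2,\qquad z_k=e^{V_k/(2\eta^2)}\tth_k,\qquad H(t)=te^{t/\eta^2},
\]
so that $\|z_k\|^2=H(V_k)\ge V_k$. Take $r_k=\|z_k\|$,
$g_k=2c\,\E(\varphi_k^Tz_k)^2$ and $\alpha=2c\delta_\varphi$.

Being a smooth function of the bounded vector $\tth_k$, the vector $z_k$ is
bounded and $\F_{k-1}$-measurable, and $\|z_{k+1}-z_k\|=O(b_k)$ by \eqref{step}.
This gives \eqref{a}, and the argument for \eqref{excite}, applied to $z_k$,
gives \eqref{c}.

Since $|V_{k+1}-V_k|=O(b_k)$ and $H'>0$, Taylor's formula on $[0,4\eta^2]$ and
\eqref{expand} yield
\[
H(V_{k+1})\le H(V_k)+2b_kH'(V_k)\tilde s_kx_k+O(b_k^2).
\]
Here $H'(V_k)=\rho_ke^{V_k/\eta^2}$, where
$\rho_k=1+V_k/\eta^2\ge\max\{1,\|\tth_k\|/\eta\}$. Thus \eqref{drift} applies
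with $\rho=\rho_k$, and
\[
\E[H'(V_k)\tilde s_kx_k|\F_{k-1}]\le-c\,e^{V_k/\eta^2}x_k^2
=-c\,(\varphi_k^Tz_k)^2 .
\]
This proves \eqref{b}, and Lemma~\ref{lem2} gives
$\E V_k\le\E\|z_k\|^2=O(1/k)$.
\end{proof}

\begin{remark}
We do not reprove the noise-free statement \cite[Theorem~4]{WKGZ}, which uses
$\tilde s_k=\beta(1-p-q)(q-s_k)$, because it fails as written. Take $d=1$,
$\varphi_k=1$, $\Omega=[-1,1]$, $\theta=0$, $\hth_1=-1$ and $p=q=0$. Then
$s_k=\tilde s_k=0$ for all $k$, and the estimate never moves.
\end{remark}

\subsection{Extension to multi-agent systems}

Now let agents $i=1,\ldots,N$ have outputs $y_{k,i}=\varphi_{k,i}^T\theta$. Each
follows the model of Section~\ref{sec:2} with respect to a common filtration
$\{\F_k\}$, and its quantities carry the extra index $i$. The agents communicate
over a graph with weights $a_{ij}\ge0$, which are positive exactly on its edges.

\begin{algo}[\cite{WKGZ}]\label{alg2}
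Choose $\hth_{1,i}\in\Omega$. Agent $i$ computes $\tilde s_{k,i}$ by
\eqref{innov} from its own bit $s_{k,i}$ and noise distribution, and sets
\[
\hth_{k+1,i}=\Pi_\Omega\bigl(\hth_{k,i}+b_ku_{k,i}\bigr),\qquad
u_{k,i}=\sum_{j=1}^Na_{ij}(\hth_{k,j}-\hth_{k,i})+\varphi_{k,i}\tilde s_{k,i}.
\]
\end{algo}

\begin{assumption}\label{A5}
The graph is connected, and $a_{ij}=a_{ji}$.
\end{assumption}

\begin{assumption}\label{A6}
There are constants $M,\delta>0$ and an integer $h\ge1$ such that, for all $k$
and $i$,
\[
\|\varphi_{k,i}\|\le M,\qquad
\E\Bigl[\,\sum_{l=k}^{k+h}\sum_{j=1}^N\varphi_{l,j}\varphi_{l,j}^T
\Bigm|\F_{k-1}\Bigr]\ge\delta I .
\]
\end{assumption}

\begin{assumption}\label{A7}
Each $\omega_{k,i}$ is independent of $\F_{k-1}$ and has density $f_i$, with
$\uf:=\min_i\inf_{|x|\le M\eta}f_i(x)>0$.
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem~5]{WKGZ}}]\label{thm3}
Let Assumptions~\ref{A1} and \ref{A4}--\ref{A7} hold and $p+q\ne1$. Then
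Algorithm~\ref{alg2} satisfies $\E\|\tth_{k,i}\|^2\to0$ for every $i$. If in
addition $\sum_kb_k^2<\infty$, then $\tth_{k,i}\to0$ a.s.\ for every $i$.
\end{theorem}

\begin{proof}
With $c=\beta(1-p-q)^2\uf$, we apply Lemma~\ref{lem1} to the bounded sequences
$r_k=(\sum_i\|\tth_{k,i}\|^2)^{1/2}$ and $g_k=\E G_k$, where
\[
G_k=c\sum_ix_{k,i}^2+\sum_{i,j}a_{ij}\|\tth_{k,i}-\tth_{k,j}\|^2 .
\]
The vectors $u_{k,i}$ are uniformly bounded. So \eqref{proj} gives
$\|\tth_{k+1,i}-\tth_{k,i}\|=O(b_k)$, hence \eqref{a}, and it also gives
\[
r_{k+1}^2\le r_k^2+2b_k\sum_i\tth_{k,i}^Tu_{k,i}+O(b_k^2).
\]
By the symmetry of the weights,
\[
2\sum_i\tth_{k,i}^Tu_{k,i}
=2\sum_i\tilde s_{k,i}x_{k,i}-\sum_{i,j}a_{ij}\|\tth_{k,i}-\tth_{k,j}\|^2 .
\]
Applying \eqref{drift} with $\rho=2$ to each agent proves \eqref{b}.

For any $i,j$, the triangle inequality along a path from $i$ to $j$ gives
$\|\tth_{l,i}-\tth_{l,j}\|^2=O(G_l)$. Hence
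$(\varphi_{l,j}^T\tth_{l,i})^2\le2x_{l,j}^2+2M^2\|\tth_{l,i}-\tth_{l,j}\|^2
=O(G_l)$. As in \eqref{excite}, Assumption~\ref{A6} now yields
\[
\delta\,\E\|\tth_{k,i}\|^2
\le\sum_{l=k}^{k+h}\sum_j\E(\varphi_{l,j}^T\tth_{k,i})^2
\le\sum_{l=k}^{k+h}\sum_j\E(\varphi_{l,j}^T\tth_{l,i})^2+O(b_k)
=O\Bigl(\sum_{l=k}^{k+h}g_l+b_k\Bigr).
\]
Summing over $i$ gives \eqref{c}, with window length $h+1$ and some $\alpha>0$.
\end{proof}

\begin{remark}
The proof in \cite{WKGZ} lets the consensus step contract the squared error by
the factor $1-b_k\lambda_2$, where $\lambda_2$ is the algebraic connectivity.
There is no such contraction when all agents have the same nonzero error. Above,
the graph controls only the disagreement, and the joint excitation controls the
rest.
\end{remark}

\section{Conclusions}\label{sec:4}

This paper gives an elementary proof that recursive binary identification
converges under privacy noise and data tampering. The algorithm enters only
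through three scalar inequalities. Summing two of them bounds a weighted sum of
errors, and both modes of convergence follow from that bound. The same
inequalities give the $O(1/k)$ rate and the multi-agent theorem.

The almost sure argument relies on updates of size $O(b_k)$, which one-bit
messages and bounded regressors guarantee. It would be interesting to find an
equally short argument for the quasi-Newton algorithm of \cite{Guo2025} under
non-persistent excitation.

\end{document}
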